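\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\begin{document}

\title{When does a subgame perfect portfolio strategy determine\\ an analytic discount function?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We consider the finite horizon Merton problem without commitment in a known Black--Scholes market with nonzero risk premium. The discount function $h(t,s)$ depends on two dates, and relative risk aversion is bounded away from zero and infinity. We ask whether the subgame perfect strategy built from the utility weighted discount rate $\rho(t,x)$ determines $h$, and we answer completely within the class of real analytic discount functions. Observed at all wealth levels during any interval of time, the strategy determines $h$, with exactly one exception: $\rho$ is independent of wealth and the inverse marginal utility is a finite linear combination of functions $x^{\zeta}(\log x)^j$. In particular, an analytic non exponential discount function $H(s-t)$ is identified in this class if and only if relative risk aversion is not constant. Identification can fail outside the exceptional case if $C^\infty$ discount functions are allowed.

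\section{Introduction}

This paper studies an inverse problem for the model of Mbodji \cite{Mb}. There, an investor with a general utility $U$ and a discount function $h(t,s)$ follows a subgame perfect strategy. The strategy depends on $h$ only through the utility weighted discount rate $\rho(t,x)$, an average over future dates $s$ of the rates $h_t/h$. The weights in this average vary with wealth $x$. Thus one function of two variables is turned into another, and we ask whether anything is lost: does $\rho(t,x)$ determine $h(t,s)$?

With constant relative risk aversion (CRRA) the weights do not vary with wealth, and nearly everything is lost. This is the observational equivalence of Barro \cite{Ba}; for the Merton problem see \cite{EP} and \cite[Corollary 6.1]{MP}. The paper \cite{MN} observes that non constant discounting does affect the portfolio under exponential utility. Equivalent time consistent problems with modified objectives are built in \cite{BKM} and, for open loop equilibria, in \cite{Ha}. The equilibria of \cite{Ha} depend on discounting only through $h(\cdot,T)$, so they cannot reveal $h$.

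The inverse Merton problem for optimal strategies is treated in \cite{HH}, \cite{CHO}. The work \cite{CWX} studies the identification of utilities and of a discounting scheme, a function of one date, from an optimal policy. Revealed preference tests of quasi hyperbolic discounting in discrete time are discussed in \cite{BBC}, \cite{ET}. We know of no earlier result that recovers a discount function of two dates from a subgame perfect strategy.

We find all cases of observational equivalence between analytic discount functions, for every $C^2$ utility allowed in \cite{Mb}. The outcome is all or nothing. Either the strategy is also that of an investor with time consistent discounting, or no other analytic discount function produces it. Moreover, a time inconsistent analytic $h$ can fall in the first case only for an explicit family of utilities. These are uniqueness results, and we make no claim about stability.

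The proof first shows that a failure of identification confines the Taylor coefficients of the weights at the horizon to a finite dimensional space. The main difficulty is to exclude this when $\rho$ depends on wealth, since the weights then solve a nonlinear nonlocal equation. We do so by an algebraic rescaling at a pole of a Taylor coefficient of $\rho$.

The remainder of this section sets up the model. Section 2 states the classification. Section 3 constructs equivalent discount functions in the exceptional case. The longer proofs are in the Appendix.

\subsection{The market}

Fix a horizon $T>0$, an interest rate $r$, and a stock with constant volatility $\sigma>0$ and market price of risk $\theta\neq0$. These data are known to the observer. We put $a=\theta^2/2$. If a fraction $\pi$ of wealth is held in the stock and wealth is consumed at the proportional rate $c$, then
\[
dX=(r-c+\sigma\theta\pi)X\,dt+\sigma\pi X\,dW .
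\]

\subsection{Preferences over time and risk}

At date $t$ the investor ranks strategies by
\[
\mathbb E_t\Big[\int_t^T h(t,s)U(c_sX_s)\,ds+h(t,T)U(X_T)\Big].
\]

\begin{definition}
A \emph{discount function} is a positive $C^1$ function $h$ on $D=\{0\le t\le s\le T\}$ with $h(t,t)=1$. It is \emph{multiplicative} if $h(t,s)=\exp(-\int_t^s\varrho)$ for some continuous function $\varrho$. A function on $D$ is \emph{analytic} if it extends to a real analytic function on a neighbourhood of $D$.
\end{definition}

Multiplicative discounting is the time consistent case. Generalized hyperbolic discount functions and finite mixtures of exponentials are analytic, and they remain so if their parameters vary analytically with age.

\begin{assumption}
Every utility function is $C^2$ on $(0,\infty)$ with $U'>0$, and its relative risk aversion $R(x)=-xU''(x)/U'(x)$ lies between two positive constants $r_1\le r_2$.
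\end{assumption}

Put $I=(U')^{-1}$, $I_0(y)=I(e^y)$, $U_0=U\circ I_0$ and
\[
g(y)=-U_0'(y)=-e^yI_0'(y)=\frac{e^yI_0(y)}{R(I_0(y))}.
\]
The function $g$ is continuous and positive. Since $|I_0'/I_0|\le 1/r_1$, there is a constant $C$ with
\begin{equation}\label{moderate}
C^{-1}e^{-C|z|}\,g(y)\le g(y+z)\le Ce^{C|z|}\,g(y),\qquad y,z\in\R .
\end{equation}

\begin{definition}
$U$ is of \emph{finite type} if $I(x)$ is a finite linear combination of functions $x^\zeta(\log x)^j$, with $\zeta\in\mathbb C$ and integers $j\ge0$. Equivalently, $g$ solves a nontrivial homogeneous linear differential equation with constant coefficients.
\end{definition}

\subsection{The utility weighted discount rate and the strategy}

For a bounded continuous function $\phi(t,y)$, let $m^\phi(t,s,y)$ be the mild solution, with $m^\phi/g$ bounded, of
\[
m_t+a\,m_{yy}+\big((\phi-r-a)m\big)_y=0\quad(t<s),\qquad m(s,s,\cdot)=g .
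\]
If $\phi_y$ is bounded and continuous, then $m^\phi=-\partial_y\mathbb E[U_0(Y_s)\mid Y_t=y]$, where $dY=(\phi-r-a)\,ds-\theta\,dW$. This is the function $-\delta^\phi_y$ of \cite{Mb}. With the notation
\[
\pair{k}{m}(t,y)=\int_t^Tk(t,s)\,m(t,s,y)\,ds+k(t,T)\,m(t,T,y),
\]
the operator of \cite{Mb} is $F[\phi]=\pair{h_t}{m^\phi}/\pair{h}{m^\phi}$.

\begin{proposition}\label{wellposed}
$F$ has a unique bounded continuous fixed point $\bar\rho$. Put
\[
m=m^{\bar\rho},\qquad M=\pair hm,\qquad \bar p(t,y)=\int_y^\infty e^{-z}M(t,z)\,dz .
\]
Then $m/g$, $M/g$ and $\bar p/I_0$ are continuous and lie between positive constants. If $h$ is analytic, then for each $y$ the functions $\bar\rho$, $M$ and $\bar p$ are analytic in $t\in[0,T)$.
\end{proposition}

The fixed point comes from \cite{Mb}. We give a proof in the Appendix because we need the larger uniqueness class and the analyticity.

\begin{definition}
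The \emph{strategy} of the investor $(U,h)$ is given, at wealth $x=\bar p(t,y)$, by
\[
x\,\bar c(t,x)=I_0(y),\qquad x\,\bar\pi(t,x)=-\frac\theta\sigma\,\bar p_y(t,y).
\]
The \emph{utility weighted discount rate} is $\rho(t,x)=\bar\rho(t,y)$.
\end{definition}

This is the subgame perfect strategy of \cite{Mb}, where $y$ is the logarithm of the marginal value of wealth and the relation $e^y\bar p_y=-M$ is written $q=L_y$. For multiplicative $h$ it is Merton's optimal strategy. All our statements concern this strategy, and the proofs use only the formulas above. A positive affine change of $U$ translates $y$ and leaves the strategy unchanged.

\section{Main Results}

\subsection{Equivalent investors}

Two investors are \emph{equivalent} if their strategies agree on $[0,T]\times(0,\infty)$. Write $b=\bar\rho-r-a$ and $\cL f=af_{yy}+(bf)_y$. Integrating against a test function of $y$ and applying the Leibniz rule gives, for every $C^1$ function $k(t,s)$,
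\begin{equation}\label{leibniz}
(\partial_t+\cL)\pair km=\pair{k_t}{m}-k(t,t)\,g
\end{equation}
in the sense of distributions. For $k=h$ this reads
\begin{equation}\label{eqM}
M_t+\cL M=\bar\rho M-g,\qquad M(T,\cdot)=g .
\end{equation}
The next result shows that equivalence is a linear condition on the discount function.

\begin{proposition}\label{linear}
Let $(U,h)$ and $(\tilde U,\tilde h)$ be two investors.
\begin{enumerate}
\item If $h,\tilde h$ are analytic and the strategies agree on $J\times(0,\infty)$ for a nonempty open interval $J$, then the investors are equivalent.
\item If the investors are equivalent, then $\tilde U$ is a positive affine transform of $U$.
\item If $\tilde U=U$, the following conditions imply one another: \textup{(i)} the investors are equivalent; \textup{(ii)} they have the same $\bar\rho$; \textup{(iii)} $\pair{\tilde h-h}{m}=0$, where $m$ belongs to $(U,h)$.
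\end{enumerate}
\end{proposition}

\begin{proof}
1. At date $t$, the amount $C$ is consumed at wealth $\bar p(t,\log U'(C))$. The amount then held in the stock is $\theta M(t,\log U'(C))/(\sigma U'(C))$. Knowing these two functions of $C$ is the same as knowing the strategy at date $t$. They are analytic in $t<T$ and continuous at $T$.

2. We have $\bar\pi(T,x)=\theta/(\sigma R(x))$.

3. Condition (i) says that $\tilde M=M$. In that case \eqref{eqM} shows that the difference of the two rates, multiplied by $M$, is a function $d$ with $d_y=d$. So $d=d_0(t)e^y$. Since $|d|\le Ce^yI_0(y)$ and $I_0(+\infty)=0$, we get $d=0$, which is (ii). Conversely (ii) gives $\tilde M=M$, because solutions of \eqref{eqM} that are $O(g)$ are mild solutions and are unique by Gronwall's lemma. Together (i) and (ii) give $\tilde m=m$ and $\pair{\tilde h-h}m=\tilde M-M=0$.

Assume (iii) and put $k=\tilde h-h$. As $k(t,t)=0$, \eqref{leibniz} gives $\pair{k_t}m=0$. Hence $\bar\rho$ is also the fixed point for $\tilde h$, which is (ii).
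\end{proof}

If $h=\exp(-\int_t^s\varrho)$, then $\bar\rho=\varrho(t)$. So an investor is equivalent to one with multiplicative discounting exactly when $\rho$ is independent of wealth.

\subsection{Identification of an analytic discount function}

Given an investor $(U,h)$ with $h$ analytic, we say that $h$ is \emph{identified} if every equivalent investor $(\tilde U,\tilde h)$ with $\tilde h$ analytic has $\tilde h=h$. By Proposition \ref{linear}, observing the strategy during any interval of dates then determines $h$ on all of $D$, and $U$ up to an affine change.

\begin{theorem}[Classification]\label{main}
Let $h$ be analytic.
\begin{enumerate}
\item If $\rho$ depends on wealth, then $h$ is identified, and no equivalent investor has a multiplicative discount function.
\item If $\rho$ is independent of wealth and $U$ is not of finite type, then $h$ is identified and multiplicative.
\item If $\rho$ is independent of wealth and $U$ is of finite type, then $h$ is not identified. The analytic discount functions that give the same strategy form an infinite dimensional convex set with exactly one multiplicative member.
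\end{enumerate}
\end{theorem}

The substance of this theorem is the following rigidity property, proved in the Appendix.

\begin{theorem}[Rigidity]\label{rigidity}
Let $h$ be analytic, and suppose that one of the following holds:
\begin{itemize}
\item[\textup{(a)}] $\pair km=0$ for some nonzero analytic function $k$ on $D$;
\item[\textup{(b)}] $\bar\rho$ is independent of $y$ and $h$ is not multiplicative.
\end{itemize}
Then $U$ is of finite type and $\bar\rho$ is independent of $y$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
If $h$ is not identified, Proposition \ref{linear} gives (a) with $k=\tilde h-h$, so we are in case 3. In case 2, $h$ is multiplicative because (b) cannot hold. A multiplicative discount function gives the same strategy exactly when its rate equals $\bar\rho$. This excludes one in case 1 and leaves exactly one in case 3. The set in case 3 is convex by condition (iii). Section 3 shows that it contains that multiplicative function and is infinite dimensional.
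\end{proof}

For discount functions of the delay alone, the criterion involves only the utility. The competing functions $\tilde h(t,s)$ are still arbitrary analytic functions of two dates.

\begin{corollary}\label{stationary}
Let $h(t,s)=H(s-t)$, where $H$ is analytic on $[0,T]$ and not exponential. Then $h$ is identified if and only if $U$ is not CRRA.
\end{corollary}

The proof is in the Appendix.

\subsection{Discount functions that are not analytic}

Analyticity cannot be replaced by smoothness in Theorem \ref{main}.

\begin{proposition}\label{smooth}
Suppose $R(\Lambda x)=R(x)$ for some $\Lambda>1$ and all $x$. Then every investor with utility $U$ and exponential discounting is equivalent to one whose discount function is $C^\infty$ and not multiplicative.
\end{proposition}

Such a utility is not of finite type if, for instance, $R$ is not analytic. On the other hand, for the sums of two powers given as an example in \cite{Mb}, time inconsistency always shows in the strategy.

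\begin{proposition}\label{twopowers}
Let $U'(x)=\alpha x^{-R_1}+(1-\alpha)x^{-R_2}$ with $0<\alpha<1$ and $0<R_1<R_2$. Then $U$ is not of finite type, so every analytic $h$ is identified. Moreover, for an arbitrary discount function $h$, the rate $\rho$ is independent of wealth only if $h$ is multiplicative.
\end{proposition}

Both proofs are in the Appendix.

\section{Algorithm for constructing equivalent discount functions}

Let $U$ be of finite type. The translates of $g$ span a finite dimensional space $E$, which is stable under $\partial_y$. Its elements are $O(g)$ by \eqref{moderate}. If $\phi$ depends on $t$ only, then
\begin{equation}\label{matrix}
m^\phi(t,s,\cdot)=\exp\Big(a(s-t)\,\partial_y^2+\Big(\int_t^s(\phi-r-a)\Big)\partial_y\Big)g ,
\end{equation}
where the exponential is that of an operator on $E$. Assume now that we are in case 3 of Theorem \ref{main}.

\medskip\noindent Step 1: By Lemma \ref{finitetype} below, $\bar\rho$ is analytic on the closed interval $[0,T]$. Hence $\exp(-\int_t^s\bar\rho)$ is an analytic discount function.

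\medskip\noindent Step 2: Put $\Theta(s)=\exp\big(as\,\partial_y^2+(\int_0^sb)\,\partial_y\big)$ on $E$, so that $m(t,s,\cdot)=\Theta(t)^{-1}\Theta(s)g$. Choose a basis $f_1,\dots,f_n$ of the space spanned by the coordinates of $s\mapsto\Theta(s)g$. Each function $m(t,\cdot,y)$ lies in this space. It is therefore annihilated by the Wronskian operator $\mathcal Wf=\operatorname{Wr}(f_1,\dots,f_n,f)$, which has order $n$ and analytic coefficients.

\medskip\noindent Step 3: Let $\mathcal W^*$ be the formal adjoint, acting in $s$. For any analytic $\psi$ on $D$, put
\[
k(t,s)=\mathcal W^*\big[(s-t)^{n+1}(T-s)^{n+1}\psi(t,s)\big].
\]
Then $k(t,t)=k(t,T)=0$, and integration by parts gives $\pair km=0$. For small $\epsilon$, the function $h+\epsilon k$ is an analytic discount function that gives the same strategy as $h$.

\medskip
The linear map $\psi\mapsto k$ is injective. Indeed, the $f_i$ are analytic and independent, so the leading coefficient of $\mathcal W^*$ has only finitely many zeros. If $k=0$ and $t$ is not such a zero, the bracket solves a regular linear equation with zero Cauchy data at $s=t$. Hence $\psi=0$. The set in case 3 is therefore infinite dimensional.

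For example, take $I(x)=x^{-1}+x^{-2}$ and $h(t,s)=e^{-(r+\theta^2)(s-t)}$. Then $m=g=1+2e^{-y}$. A discount function $\tilde h$ gives the same strategy if and only if $\int_t^T(\tilde h-h)(t,s)\,ds+(\tilde h-h)(t,T)=0$ for all $t$.

\section{Appendix}

Until the last subsection we reverse time. We put $\tau=T-t$, $u=T-s$, $\Delta=\{0\le u\le\tau\le T\}$, and keep the names of all functions. Thus
\[
\pair km(\tau)=k(\tau,0)m(\tau,0)+\int_0^\tau k(\tau,u)m(\tau,u)\,du,\qquad F[\phi]=-\frac{\pair{h_\tau}{m^\phi}}{\pair h{m^\phi}} .
\]
With $\ell=-h_\tau-(r+a)h$, the fixed point equation is $b\,\pair hm=\pair\ell m$.

\subsection*{The fixed point and its dependence on time}

\begin{proof}[Proof of Proposition \ref{wellposed}]
Let $\|f\|=\sup|f|/g$ and $S_\tau=e^{a\tau\partial_y^2}$. By \eqref{moderate}, for $0<\tau\le T$,
\[
C^{-1}g\le S_\tau g\le Cg,\qquad \|\partial_yS_\tau f\|\le C\tau^{-1/2}\|f\| .
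\]
Let $|\phi|\le K$. The mild solution with continuous datum $f=O(g)$ at time $u$ is defined by
\begin{equation}\label{mild}
w(\tau)=S_{\tau-u}f+\int_u^\tau\partial_yS_{\tau-v}\big[(\phi(v)-r-a)\,w(v)\big]\,dv .
\end{equation}
Picard iteration gives a unique solution with $w/g$ bounded. It is continuous in $(\tau,u,y)$ and satisfies $\|w\|\le C\|f\|$, where $C$ depends on $\phi$ only through $K$.

The solution operator preserves positivity. For smooth $\phi$ with bounded derivatives this is the Feynman--Kac formula. The general case follows by mollifying $\phi$, since the Picard series converges term by term and is dominated. For $f=g$, the integral in \eqref{mild} is at most $C\sqrt{\tau-u}\,g$ in absolute value. So $m^\phi\ge g/C$ when $\tau-u$ is small. Positivity lets us iterate this bound, and we get $C^{-1}g\le m^\phi\le Cg$ on $\Delta$.

It follows that $|F[\phi]|\le\max|h_\tau/h|$. Subtracting two copies of \eqref{mild} and using the singular Gronwall lemma gives, for $|\phi|,|\psi|\le K$,
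\begin{equation}\label{lip}
\|F[\phi](\tau)-F[\psi](\tau)\|_\infty\le C\int_0^\tau(\tau-v)^{-1/2}\|\phi(v)-\psi(v)\|_\infty\,dv .
\end{equation}
Thus $F$ is a contraction of $\{|\phi|\le\max|h_\tau/h|\}$ for the norm $\sup_\tau e^{-N\tau}\|\phi(\tau)\|_\infty$ with $N$ large. This gives existence, the stated bounds, and uniqueness on every interval $[0,\tau_1]$.

Let $h$ be analytic. We use the parameter trick of \cite{An}. Let $\mathcal Z$ be the Banach space of continuous $w$ on $\Delta\times\R$ with $w/g$ bounded, and let $\mathcal Z_+$ be the open set where $\inf w/g>0$. For $0<\lambda\le1$, the function $m_\lambda(\tau,u)=m(\lambda\tau,\lambda u)$ is the unique solution in $\mathcal Z_+$ of
\[
w(\tau,u)=S_{\lambda(\tau-u)}g+\lambda\int_u^\tau\partial_yS_{\lambda(\tau-v)}\big[b_\lambda[w](v)\,w(v,u)\big]\,dv .
\]
Here $b_\lambda[w]$ is the quotient $\pair\ell w/\pair hw$, with $\ell,h$ evaluated at $(\lambda\tau,\lambda u)$ and $du$ replaced by $\lambda\,du$. The Gaussian kernels extend holomorphically to $\operatorname{Re}\lambda>0$, with locally uniform bounds of the same form. So the right side is an analytic function of $(\lambda,w)$ with values in $\mathcal Z$. Its derivative $B$ in $w$ satisfies
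\[
\sup_u\|Bf(\tau,u)\|\le C\int_0^\tau(\tau-v)^{-1/2}\sup_u\|f(v,u)\|\,dv,
\]
so $1-B$ is invertible. By the analytic implicit function theorem, $\lambda\mapsto m_\lambda\in\mathcal Z$ is analytic on $(0,1]$. Evaluating at $\tau=T$ shows that $M$, $\bar\rho$ and $\bar p$ at time $\lambda T$ are analytic in $\lambda$.
\end{proof}

\subsection*{Regularity and expansion at the horizon}

We assumed only that $g$ is continuous. A relation $\pair km=0$ forces it to be smooth.

\begin{lemma}\label{regular}
Let $h$ be analytic. Let $k\not\equiv0$ be continuous on $\Delta$ and analytic near every point other than $(0,0)$, with $\pair km=0$. Then $g\in C^\infty$. Moreover $m$ and $b$ have asymptotic expansions $\hat m\in C^\infty(\R)[[\tau,u]]$ and $\hat b\in C^\infty(\R)[[\tau]]$ as $\tau\to0$, which satisfy
\begin{equation}\label{formal}
\hat m_\tau=a\hat m_{yy}+(\hat b\hat m)_y,\qquad \hat m(u,u)=g,\qquad \hat b\,\pair h{\hat m}=\pair\ell{\hat m}.
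\end{equation}
\end{lemma}

\begin{proof}
Let $j\ge0$ be the least integer for which $\partial_\tau^jk$ is not identically zero on the diagonal. It exists by analyticity. Applying \eqref{leibniz} repeatedly gives $\pair{\partial_\tau^ik}m=0$ for $i\le j$, and then
\begin{equation}\label{reproduce}
\pair{\partial_\tau^{j+1}k}{m}(\tau_0)=-(\partial^j_\tau k)(\tau_0,\tau_0)\,g .
\end{equation}
Fix $\tau_0>0$ at which the coefficient of $g$ is not zero.

For $\gamma\in\{0,\frac12,1,\dots\}$ put $\|f\|_\gamma=\sup_y\|f\|_{C^\gamma[y-1,y+1]}/g(y)$. By \eqref{moderate} and interpolation,
\[
\|S_\tau f\|_{\gamma+1/2}\le C\tau^{-1/4}\|f\|_\gamma,\qquad \|\partial_yS_\tau f\|_{\gamma+1/2}\le C\tau^{-3/4}\|f\|_\gamma .
\]
Suppose that $\|m\|_\gamma$ is bounded on $\Delta$, as it is for $\gamma=0$. Since $b=\pair\ell m/M$ and $M\ge g/C$, the norm $\|bm\|_\gamma$ is bounded too. So the integral term in the equation \eqref{mild} for $m$ is bounded in $\|\cdot\|_{\gamma+1/2}$, and $\|m(\tau,u)\|_{\gamma+1/2}\le C(\tau-u)^{-1/4}$. Now \eqref{reproduce} gives $\|g\|_{\gamma+1/2}<\infty$. Returning to \eqref{mild}, we find that $\|m\|_{\gamma+1/2}$ is bounded on $\Delta$.

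By induction, $m$ and $b$ are bounded in $C^\infty(\R)$, and $m(\tau,u)=g+\int_u^\tau\cL m(v,u)\,dv$. Suppose that $m$ is a polynomial in $(\tau,u)$ up to an error $O(\tau^N)$ in $C^\infty(\R)$. Then so is the quotient $b$, and the integral equation improves the error for $m$ to $O(\tau^{N+1})$. This gives the expansions. They are unique, so they satisfy \eqref{formal}.
\end{proof}

Set $\tau=0$ in the formal series $\hat m$ and write $\varphi(u)=\hat m(0,u)=\sum_j\varphi_ju^j$.

\begin{lemma}\label{rank}
If $\pair k{\hat m}=0$ for a nonzero $k\in\R[[\tau,u]]$, then the functions $\varphi_j$ span a finite dimensional space.
\end{lemma}

\begin{proof}
The first equation in \eqref{formal} determines $\hat m$ recursively from $\varphi$. Thus $\hat m(\tau,u)=P(\tau)\varphi(u)$, where $P=1+\sum_{i\ge1}\tau^iP_i$ and the $P_i$ are linear differential operators in $y$. Then $P\pair k\varphi=\pair k{\hat m}=0$. Since $P$ is invertible, $\pair k\varphi=0$.

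Let $k_d=\sum_ic_i\tau^{d-i}u^i$ be the lowest nonzero homogeneous part of $k$. For $j\ge1$, the coefficient of $\tau^{d+j+1}$ in $\pair k\varphi$ is
\[
\Big(\sum_i\frac{c_i}{i+j+1}\Big)\varphi_j+\text{a linear combination of }\varphi_0,\dots,\varphi_{j-1}.
\]
The sum in parentheses is a nonzero rational function of $j$, so it does not vanish for large $j$.
\end{proof}

\subsection*{Polynomial solutions of the heat equation}

\begin{lemma}\label{poles}
Let $\K\supset\R$ be a field, and let $Q\in\K[\tau,z]$ satisfy $Q_\tau=aQ_{zz}$ and $Q(0,0)\ne0$. Then $Q$ is square free. Suppose further that $w,f\in\K[[\tau,u,z]]$ satisfy $w_\tau=aw_{zz}+f_z$, and that
\begin{enumerate}
\item $w(u,u,z)$ does not depend on $u$;
\item $w(0,u,z)$ is a polynomial in $u$ with coefficients in $\K[[z]]$;
\item $Qf$ and $f(0,u,z)$ are polynomials.
\end{enumerate}
Then $w$ and $f$ are polynomials.
\end{lemma}

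\begin{proof}
Since $Q=e^{a\tau\partial_z^2}Q(0,\cdot)$, its leading coefficient in $z$ is constant. So every irreducible factor $P$ of $Q$ has positive degree in $z$ and does not divide $P_z$. If a rational function has order $e\ne0$ along $P$, its $z$ derivative therefore has order exactly $e-1$. Its $\tau$ derivative has order at least $e-1$. Hence $\cH=\partial_\tau-a\partial_z^2$ lowers the order by exactly $2$ unless $e\in\{0,1\}$. As $\cH Q=0$, the polynomial $Q$ is square free.

Both $f$ and $w(0,u,z)$ have degree at most some $N$ in $u$. Then $\partial_u^{N+1}w$ solves the heat equation with zero initial value, so it vanishes. Write
\[
w=\sum_{c=0}^Nw_c(\tau,z)\frac{(u-\tau)^c}{c!},\qquad f=\sum_{c=0}^Nf_c(\tau,z)\frac{(u-\tau)^c}{c!}.
\]
Here $w_0$ depends on $z$ only, while $Qf_c$ and $f_c(0,z)$ are polynomials. The equation becomes $w_{c+1}=\cH w_c-\partial_zf_c$, with $w_{N+1}=0$. Therefore
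\begin{equation}\label{chain}
(-a\partial_z^2)^{N+1}w_0=\sum_{c=0}^N\cH^{N-c}\partial_zf_c ,\qquad\text{and so}\qquad \sum_{c=0}^N\cH^{N-c}\partial_z(\partial_\tau f_c)=0 .
\end{equation}
Each $\partial_\tau f_c$ has a pole of order at most $2$ along a factor $P$. Suppose that one of them has a pole there, and take the least such $c$. Its term in the last sum has a pole of order at least $2(N-c)+2$. The earlier terms have no pole along $P$, and the later ones have poles of order at most $2(N-c)+1$. This is impossible.

Hence each $\partial_\tau f_c$ is a polynomial. Since $f_c(0,z)$ is a polynomial, so is $f_c$. By \eqref{chain}, $w_0$ is a polynomial, and then so is every $w_c$.
\end{proof}

\subsection*{Rigidity of the formal solution}

We use two standard facts from commutative algebra.
\begin{itemize}
\item[(A1)] Let $\cS$ be a domain that is finitely generated over a field. Its integral closure $\bar\cS$ in its fraction field is the intersection of the localizations of $\bar\cS$ at the primes of height one. These are discrete valuation rings, and a nonzero element is a unit in all but finitely many of them. See \cite{HS}.
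\item[(A2)] The completion of a discrete valuation ring containing $\R$ is isomorphic, as an $\R$-algebra, to $\K[[\varpi]]$ for a field $\K\supset\R$. See \cite[Chapter II]{Se}.
\end{itemize}
Step 2 below is the construction of Rees valuations \cite[Chapter 10]{HS}.

\begin{proposition}\label{core}
Let $g>0$ be smooth and let $\hat m,\hat b$ satisfy \eqref{formal}. If the $\varphi_j$ span a finite dimensional space, then all coefficients of $\hat b$ are constants and $U$ is of finite type.
\end{proposition}

\begin{proof}
\emph{Step 1: a finitely generated ring.}
Put $x_i=g^{(i)}/g$ for $i\ge1$. Let $A_n$ be the real span of $1$ and of the products $x_{i_1}\cdots x_{i_l}$ with $i_1+\dots+i_l\le n$, and let $A=\bigcup_nA_n$. Since $x_i'=x_{i+1}-x_1x_i$, differentiation maps $A_n$ into $A_{n+1}$ and $gA_n$ into $gA_{n+1}$.

We have $\hat m=g+\int_u^\tau(a\hat m_{yy}+(\hat b\hat m)_y)\,dv$, and $\hat b=\pair\ell{\hat m/g}/\pair h{\hat m/g}$, where the denominator has constant term $1$. By induction on $j$, the coefficients of total degree $j$ in $\hat m/g$ and in $\hat b$ lie in $A_{2j}$. The term $(\hat b\hat m)_y$ contributes only elements of $gA_{2j-1}$ in degree $j$. Hence
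\begin{equation}\label{top}
\varphi_j\in\frac{(-a)^j}{j!}\,g^{(2j)}+gA_{2j-1},\qquad j\ge1 .
\end{equation}
By hypothesis there is $n_0$ such that all $\varphi_j$ lie in $gA_{n_0}$. For an even $n>n_0$, \eqref{top} gives $g^{(n)}\in gA_{n-1}$. This is an analytic differential equation solved for its highest derivative. So $g$ is real analytic, and $A$ is an integral domain. Differentiating the equation gives $x_i\in A_{i-1}$ for all $i\ge n$.

Let $\lambda$ be an indeterminate. It follows that the graded domain
\[
\cS=\bigoplus_{i\ge0}A_i\lambda^i\subset A[\lambda]
\]
is generated over $\R$ by $\lambda$ and the elements $\lambda^ix_i$ with $i<n$.

\medskip\emph{Step 2: choice of a pole.}
Suppose that a coefficient $\beta\in A$ of $\hat b$ is not constant. Then $\beta\notin\bar\cS$. Otherwise, setting $\lambda=0$ in an integral equation would make the continuous function $\beta$ a root of a monic real polynomial.

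Consider the valuations $\nu$ given by (A1). Since $\beta\in\cS[1/\lambda]$, we have $\nu(\beta)\ge0$ whenever $\nu(\lambda)=0$. So the maximum of $-\nu(\beta)/\nu(\lambda)$ over the finitely many $\nu$ with $\nu(\lambda)>0$ is a ratio $p/q$ of positive integers. The element $\omega=\lambda^p\beta^q$ lies in $\bar\cS$, and it is a unit for a maximizing $\nu$. Complete that valuation ring. By (A2) we obtain an embedding
\[
\bar\cS\subset\K[[\varpi]],\qquad\text{in which $\varpi$ divides $\lambda$ and $\omega$ is a unit.}
\]
Take an integral equation of degree $N$ for $\omega$ and keep its terms of degree $pN$ in $\lambda$:
\begin{equation}\label{integral}
\omega^N+\sum_{l=1}^Ns_l\,\omega^{N-l}=0,\qquad s_l\in A_{pl}\lambda^{pl}.
\end{equation}
Because $pl>0$, each $s_l$ is a polynomial \emph{without constant term} in $\lambda$ and the $\lambda^ix_i$.

\medskip\emph{Step 3: rescaling.}
Let $\cT f=\sum_i\lambda^iz^i\,\partial_y^if/i!$ be the formal expansion of $f(y+\lambda z)$. The map $\cT$ is a ring homomorphism, it sends $\cS$ into $\cS[[z]]$, and $\partial_z\cT=\lambda\cT\partial_y$. Define
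\[
G=g^{-1}\cT g,\qquad \mathbf m=g^{-1}\cT\hat m(\lambda^2\tau,\lambda^2u),\qquad \mathbf b=\cT\hat b(\lambda^2\tau),\qquad\mathbf f=\lambda\,\mathbf b\,\mathbf m .
\]
By Step 1 these series lie in $\cS[[\tau,u,z]]$. We regard them as power series in $\varpi$, and from now on a subscript $i$ on such a series denotes the coefficient of $\varpi^i$, which lies in $\K[[\tau,u,z]]$. Put
\[
[k,w]=k(\lambda^2\tau,0)\,w(\tau,0,z)+\lambda^2\int_0^\tau k(\lambda^2\tau,\lambda^2u)\,w(\tau,u,z)\,du,
\]
and let $\mathbf M=[h,\mathbf m]$, $\mathbf N=[\ell,\mathbf m]$. Then \eqref{formal} becomes
\begin{equation}\label{scaled}
\partial_\tau\mathbf m=a\,\partial_z^2\mathbf m+\partial_z\mathbf f,\qquad\mathbf m(u,u,z)=G(z),\qquad \mathbf b\,\mathbf M=\mathbf N .
\end{equation}
We record three facts.
\begin{itemize}
\item Each $\mathbf m_i(0,u,z)$ is a polynomial in $u$. Indeed $\varphi_j\in gA_{n_0}$, so for $2j\ge n_0$ the coefficient of $u^j$ in $\mathbf m(0,u,z)$ is divisible by $\lambda^{2j-n_0}$.
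\item $\mathbf b(0,z)$ is the real constant $\ell(0,0)$.
\item If $w_0,\dots,w_i$ are polynomials, so are $[k,w]_0,\dots,[k,w]_i$, because $\varpi$ divides $\lambda$.
\end{itemize}

\emph{Step 4: all $\mathbf m_i$ and $\mathbf f_i$ are polynomials.}
We have $\mathbf f_0=0$, so Lemma \ref{poles} with $Q=1$ shows that $\mathbf m_0$ is a polynomial. Hence so is $G_0$, and $G_0(0)=1$. From now on let $Q=\mathbf M_0=\mathbf m_0(\tau,0,z)$. This is a polynomial solution of the heat equation with $Q(0,0)=1$.

Let $i\ge1$, and assume the claim for all smaller indices. Compare the coefficients of $\varpi^i$ in
\[
\mathbf M\,\mathbf f=\lambda\,\mathbf N\,\mathbf m\qquad\text{and}\qquad \mathbf f(0,u,z)=\lambda\,\ell(0,0)\,\mathbf m(0,u,z).
\]
Since $\mathbf f_0=0$ and $\varpi$ divides $\lambda$, both $Q\mathbf f_i$ and $\mathbf f_i(0,u,z)$ are polynomials. By \eqref{scaled}, Lemma \ref{poles} applies to $(\mathbf m_i,\mathbf f_i)$ and completes the induction.

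\medskip\emph{Step 5: all $\mathbf b_i$ are polynomials.}
Let $\mathcal P=\K[\tau,u,z][[\varpi]]$. By Step 4, $\mathbf m$ and $\mathbf b\mathbf m=\mathbf f/\lambda$ belong to $\mathcal P$. Since $\mathbf b$ does not depend on $u$, the three series
\[
\mathbf M,\qquad \mathbf b\mathbf M=\mathbf N,\qquad \mathbf b^2\mathbf M=[\ell,\mathbf b\mathbf m]
\]
belong to $\mathcal P$. Suppose that $\mathbf b_j$ is a polynomial for all $j<i$, and put $\mathbf c=\mathbf b-\sum_{j<i}\varpi^j\mathbf b_j$. Then $\mathbf c\mathbf M$ and $\mathbf c^2\mathbf M$ belong to $\mathcal P$. Their coefficients of $\varpi^i$ and $\varpi^{2i}$ show that $\mathbf b_iQ$ and $\mathbf b_i^2Q$ are polynomials. So $Q$ divides $(\mathbf b_iQ)^2$ in $\K[\tau,z]$. As $Q$ is square free, it divides $\mathbf b_iQ$. Thus $\mathbf b_i$ is a polynomial.

\medskip\emph{Step 6: contradiction.}
If $\beta$ is the coefficient of $\tau^j$ in $\hat b$, Step 5 gives $\lambda^{2j}\cT\beta\in\K[z][[\varpi]]$. Hence
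\[
\cT\omega=\varpi^{e}\big(\Omega(z)+O(\varpi)\big)
\]
with an integer $e$ and a nonzero polynomial $\Omega$. At $z=0$ this series is the unit $\omega$, so $e\le0$. Apply $\cT$ to \eqref{integral}, divide by $\varpi^{eN}$ and reduce modulo $\varpi$. We get
\[
\Omega^N+\sum_{l=1}^Nd_l\,\Omega^{N-l}=0,
\]
where $d_l=0$ if $e<0$ and $d_l=(\cT s_l)_0$ if $e=0$. Since $\cT(\lambda^ix_i)=G^{(i)}/G$, each $d_l$ is a polynomial without constant term in the functions $G_0^{(i)}/G_0$, $i\geq1$. As $G_0$ is a polynomial, $d_l$ is zero or a rational function of negative degree. So $\Omega^N$ has larger degree than every other term, which is absurd.

Therefore $\hat b\in\R[[\tau]]$. Then $\varphi_j$ is obtained from $g$ by a constant coefficient operator of order exactly $2j$. A linear relation among the $\varphi_j$ now shows that $U$ is of finite type.
\end{proof}

\subsection*{From the formal solution to the fixed point}

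\begin{lemma}\label{finitetype}
Let $h$ be analytic and $U$ of finite type.
\begin{enumerate}
\item If $\bar\rho$ is independent of $y$, it is analytic on $[0,T]$.
\item If \eqref{formal} has a solution with $\hat b\in\R[[\tau]]$, then $\bar\rho$ is independent of $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Formula \eqref{matrix} makes sense for complex times and holomorphic $\phi(\tau)$. Consider the holomorphic functions on $\{|\tau|<\eta\}$ bounded by $|h_\tau(0,0)|+1$, and the map $\Phi[\phi]=F[\phi](\cdot,0)$. As $\eta\to0$, $\Phi[\phi]$ tends uniformly to $-h_\tau(0,0)$. The Lipschitz constant of $\Phi$ is $O(\eta)$, because $\phi$ enters only through $\int_u^\tau\phi$. So for small $\eta$ there is a holomorphic fixed point $\varrho$, real on the real axis.

1. Both $\bar\rho$ and $\varrho$ solve $\phi=\Phi[\phi]$ on $[0,\eta)$, so they agree there by \eqref{lip}. Proposition \ref{wellposed} gives analyticity for $\tau>0$.

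2. The coefficient of $\tau^j$ in $\Phi[\phi]$ involves only lower coefficients of $\phi$. So $\phi=\Phi[\phi]$ has just one solution in $\R[[\tau]]$, and $\hat b+r+a$ is the Taylor series of $\varrho$. By \eqref{formal}, for every $y$ the holomorphic function $\pair{h_\tau+\varrho h}{m^\varrho}(\cdot,y)$ has zero Taylor series, and hence vanishes. Thus $F[\varrho]=\varrho$ on $[0,\eta)\times\R$, and $\bar\rho=\varrho$ there by uniqueness. Finally $\bar\rho(\tau,y)-\bar\rho(\tau,0)$ is analytic for $\tau>0$, so it vanishes for all $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rigidity}]
In case (a), Lemma \ref{regular} applies and $\pair k{\hat m}=0$. The Taylor series of $k$ is not zero. Lemma \ref{rank}, Proposition \ref{core} and Lemma \ref{finitetype} give the result.

In case (b), put $k=h_\tau+\bar\rho(\tau)h$, so that $\pair km=0$. This function is not identically zero because $h$ is not multiplicative. It is analytic for $\tau>0$ by Proposition \ref{wellposed}. So Lemma \ref{regular} applies, and $\pair{\hat k}{\hat m}=0$ with $\hat k=h_\tau+(\hat b+r+a)h\in\R[[\tau,u]]$. If $\hat k$ were zero, the analytic function $h_\tau/h$ would not depend on $u$, and $h$ would be multiplicative. Hence $\hat k\neq0$, and we conclude by Lemma \ref{rank} and Proposition \ref{core}.
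\end{proof}

\subsection*{Special discount functions and utilities}

We return to the variables $(t,s)$. Let $n(ds)$ be Lebesgue measure plus a unit mass at $T$.

\begin{proof}[Proof of Corollary \ref{stationary}]
If $U$ is CRRA, then $g$ is an exponential. By \eqref{matrix}, $F$ preserves the closed set of functions independent of $y$. So we are in case 3 of Theorem \ref{main}.

Conversely, assume that $h$ is not identified, so that case 3 holds. In the notation of Section 3, $f(s,\cdot)=\Theta(s)g=m(0,s,\cdot)$ is positive and analytic in $s\in[0,T]$. Put $\rho_H=-H'/H$. Applying $\Theta(t)$ to the fixed point equation gives
\[
\int_{[t,T]}\big(\rho_H(s-t)-\bar\rho(t)\big)H(s-t)f(s,y)\,n(ds)=0\qquad\text{for all }t,y .
\]
Fix $y$ and let $\chi(s)=f(s,y)/f(s,0)$. Under the probability on $[t,T]$ proportional to $H(s-t)f(s,0)\,n(ds)$, the function $\rho_H(s-t)$ has mean $\bar\rho(t)$ and zero covariance with $\chi$.

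The function $\rho_H$ is analytic and not constant, so it is strictly monotone on an interval $[0,\eta]$. If $\chi$ were not constant, it would be strictly monotone on an interval ending at $T$, and the covariance would not vanish for $t<T$ close to $T$. So $\chi$ is constant for each $y$, which means that $\Theta(s)g\in\R g$. Differentiating in $s$ gives $ag''+b(s)g'\in\R g$ for all $s$.

Strict monotonicity also gives $\bar\rho(t)\ne\rho_H(0)=\bar\rho(T)$ for $t<T$ close to $T$. So $b$ takes two different values, and $g'\in\R g$. Then $I_0(y)=\int_y^\infty e^{-z}g(z)\,dz$ is an exponential, and $U$ is CRRA.
\end{proof}

\begin{proof}[Proof of Proposition \ref{smooth}]
We use the moment method of control theory \cite{FR}. The hypothesis gives $U'(\Lambda x)=e^{-L}U'(x)$ for a constant $L>0$. So $e^{-\zeta_0y}g(y)$ is $L$-periodic for some real $\zeta_0$. Here $b$ is constant. For $j\in\mathbb Z$ put
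\[
\zeta_j=\zeta_0+2\pi ij/L,\qquad w_j=a\zeta_j^2+b\zeta_j .
\]
The $j$th Fourier coefficient of $e^{-\zeta_0y}m(t,s,y)$ is $e^{w_j(s-t)}$ times that of $e^{-\zeta_0y}g(y)$.

As $|w_j|$ grows like $j^2$, the entire function $\Pi(w)=w\prod_{w_j\neq0}(1-w/w_j)$ satisfies $|\Pi(w)|\le Ce^{C|w|^{1/2}}$. Its Taylor coefficients $\Pi_l$ are real and bounded by $C^{l+1}/(l!)^2$. Take a nonzero function $\psi_0$ with compact support in $(T/2,T)$ and $|\psi_0^{(l)}|\le C^{l+1}(l!)^{3/2}$. The series $\psi=\sum_l(-1)^l\Pi_l\psi_0^{(l)}$ converges with all its derivatives, and
\[
\int\psi(s)e^{ws}\,ds=\Pi(w)\int\psi_0(s)e^{ws}\,ds .
\]
So $\psi\ne0$, and $\int\psi(s)m(t,s,\cdot)\,ds=0$ for $t\le T/2$.

Let $\chi\ne0$ be smooth with compact support in $(0,T/2)$. For small $\epsilon>0$, $\tilde h=h+\epsilon\chi(t)\psi(s)$ is a discount function that satisfies condition (iii) of Proposition \ref{linear}. If it were multiplicative, its rate would be that of $h$. This is impossible since $\tilde h\neq h$.
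\end{proof}

\begin{proof}[Proof of Proposition \ref{twopowers}]
Let $\Psi(\xi)=U'(e^\xi)$, an entire function. If $U$ were of finite type, $I_0$ would be entire. The identity $I_0(\log\Psi(\xi))=e^\xi$ would then continue along every path avoiding the zeros of $\Psi$. But $\Psi'$ has a complex zero at which $\Psi\ne0$, and differentiating there gives $e^\xi=0$. So $U$ is not of finite type.

By the analytic inverse function theorem, near each of $y=\pm\infty$ the function $g$ is an exponential times a convergent power series in $e^{-\delta|y|}$, for some $\delta>0$. Hence there is a nonzero polynomial $P$ such that $P(\partial_y)g$ decays exponentially at both ends. By the first paragraph, $P(\partial_y)g\ne0$.

Suppose that $\bar\rho$ is independent of $y$. Put $k=h-\exp(-\int_t^s\bar\rho)$ and $B(s)=\int_0^sb$, and fix $t<T$. Proposition \ref{linear} gives $\pair km=0$. Apply $P(\partial_y)$ and take Fourier transforms. We get
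\[
\int_{[t,T]}k(t,s)\,e^{-a\xi^2(s-t)+i\xi B(s)}\,n(ds)=0
\]
for $\xi$ in an interval, and hence for all $\xi$. Let $\Gamma_\tau$ be the kernel of $S_\tau$, and put
\[
w(v,y)=\int_{(v,T]}k(t,s)\,\Gamma_{s-v}(y+B(s))\,n(ds),\qquad t\le v<T .
\]
Then $w(t,\cdot)=0$ and $w_v+aw_{yy}=-k(t,v)\,\delta_{-B(v)}$.

Take $y_0>\max|B|$. On $y\ge y_0$ the function $w$ solves the homogeneous equation, has Gaussian decay, and vanishes at $v=t$ and as $v\to T$. Integrating the equation against $e^{-a\xi^2v}\sin\xi(y-y_0)$ gives $\int_t^Te^{-a\xi^2v}w(v,y_0)\,dv=0$ for all $\xi>0$. So $w(\cdot,y_0)=0$ for every such $y_0$. Since $w$ is analytic in $y$ off the curve $y=-B(v)$, it vanishes to the right of this curve. The same argument applies on the left. Thus $w=0$ almost everywhere, and $k(t,\cdot)=0$.
\end{proof}

\end{document}
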